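\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,boxed]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\ev}{ev}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\begin{document}
\title{Polynomial-Time Sparse Recovery with\\ Oversampling Ratio Tending to One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Compressive sensing~\cite{CRT,Don} reconstructs a sparse vector from few linear measurements. Given a sensing matrix $A\in\R^{m\times N}$ and the measurements $b=Ax$ of a signal with $\|x\|_0\le s$, one has to solve
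\[
(P_x)\qquad \text{find } z\in\R^N \text{ such that } Az=b \text{ and } \|z\|_0\le s .
\]
The quotient $\rho=s/m$ is the oversampling ratio. We say that $A$ has \emph{full spark} if any $m$ of its columns are independent. For such a matrix the solution is always unique when $\rho\le 1/2$. For larger $\rho$, Zhang bounded the set $\Phi$ of $s$-sparse signals $x$ for which $(P_x)$ has several solutions.

\begin{theorem}[Zhang]\label{thm:zhang}
If $A$ has full spark and $s<m<2s$, then $\Phi$ is contained in a finite union of subspaces of dimension at most $2s-m<s$.
\end{theorem}
\begin{proof}
This is \cite[Theorem 2.2]{Zhang}. Uniqueness for almost every signal also appears in \cite[Theorem 2.1]{LLM}.
\end{proof}

The only decoder this theorem supplies is a search through $\binom Ns$ supports. Known efficient decoders need more measurements or more information on $x$. Prony's method takes $m=2s$~\cite{FR}. List decoding of Reed--Solomon codes was brought to compressive sensing in~\cite{PH}; the Guruswami--Sudan radius~\cite{GS} corresponds roughly to $m>2s-s^2/N$. In 2026 these codes were list decoded up to capacity over finite fields of large characteristic~\cite{BCPZZ,Jer,YZ}. In our notation this means $m\ge s+\varepsilon N$ for a fixed $\varepsilon>0$, and the exponent of the running time depends on $\varepsilon$. Folded Reed--Solomon codes have decoders polynomial in $1/\varepsilon$~\cite{AHS}, but they correspond to block-sparse signals. Spatial coupling reaches $m=s+o(N)$ for signals with a known limiting distribution, with high probability for each signal~\cite{DJM}. The lattice methods of~\cite{GKZ} need entries from a known discrete set, and the analysis of the DP-HTP algorithm in~\cite{Zhang} needs a dominant entry. Generic matrices are known to have few sparse solutions~\cite{BGM}, but that result gives no way to find them.

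This leaves two questions about ratios $\rho$ close to one.
\begin{enumerate}
\item Is there a full spark matrix for which \emph{every} $s$-sparse $x\notin\Phi$ can be recovered in polynomial time?
\item If $x\in\Phi$, can all solutions of $(P_x)$ be listed in polynomial time?
\end{enumerate}
We answer both affirmatively whenever
\[
m\ge s+2\sqrt s ,
\]
for every signal length $N$ and with a deterministic decoder. The constant $2$ may be replaced by any fixed positive number. Thus Theorem~\ref{thm:zhang} becomes algorithmic up to $\rho=1-O(s^{-1/2})$, with no enlargement of the exceptional set. We know of no earlier polynomial-time result of this kind with $m=s+o(s)$.

Section 2 states the main theorem, constructs the matrix, and converts $(P_x)$ into a problem about polynomials. Section 3 states the algorithm for that problem and proves it correct.

\section{Solvability when the oversampling ratio is close to one}
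Throughout, $s\ge1$ and $s+2\le m\le N$. Put
\[
p=\Big\lceil\frac{m-s}2\Big\rceil,\qquad q=\Big\lfloor\frac{m-s}2\Big\rfloor,\qquad
\beta=\Big\lfloor\frac{s-1}{pq}\Big\rfloor .
\]
Then $m=s+p+q$ and $pq=\lfloor (m-s)^2/4\rfloor$. Hence $\beta\le 5s/(m-s)^2$, and $\beta=0$ when $m\ge s+2\sqrt s$. Write
\[
\Sol(b)=\{z\in\R^N \mid Az=b,\ \|z\|_0\le s\}.
\]
The \emph{cost} of an algorithm counts bit operations, together with exact arithmetic operations and comparisons on real numbers derived from $b$. For rational $b$ our algorithm runs on a Turing machine, with an extra factor polynomial in the bit length of $b$. All implied constants are absolute.

\begin{theorem}\label{thm:main}
In time $N^{O(1)}$ one can draw a random matrix $A\in\Z^{m\times N}$, together with the data used by Algorithm~\ref{alg}, such that the following hold with probability at least $1-2^{-N}$.
\begin{enumerate}
\item[(i)] $A$ has full spark.
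\item[(ii)] For all $b\in\R^m$ simultaneously, the deterministic Algorithm~\ref{alg} returns exactly $\Sol(b)$, at cost $N^{\beta+O(1)}$.
\item[(iii)] If $m\ge s+2\sqrt s$, then the cost is $N^{O(1)}$ and $|\Sol(b)|\le s+1$ for all $b$.
\end{enumerate}
\end{theorem}

In particular, for an $s$-sparse $x$ and $b=Ax$, the output is $\{x\}$ precisely when $x\notin\Phi$. The proof occupies the rest of the paper.

\subsection{The sensing matrix}
Let $t,u$ be indeterminates, $K=\Q(t,u)$ and $D=\partial/\partial t$. The \emph{degree} of a polynomial is the larger of its degrees in $t$ and in $u$. We obtain $A$ by evaluating a polynomial matrix
\begin{equation}\label{eq:hatA}
\hat A=\begin{bmatrix}W(t)\\ \Xi(u)\end{bmatrix},\qquad
W=(D^k\xi_j)_{0\le k<s+p,\ 1\le j\le N},
\end{equation}
where $\xi_j\in\Z[t]$ and $\Xi\in\Z[u]^{q\times N}$. The block $W$ is the differential analogue of the parity check matrix of a Gabidulin code~\cite{Gab}. Let $B$ consist of the first $s+1$ rows of $W$.

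Call a matrix $G$ of univariate polynomials \emph{rank-preserving} if it has the following property. Let $E$ be a matrix of indeterminates of the same shape as $G$, and let $M(E)$ be any square matrix of order at most $N^2$ whose entries are complex linear forms in $E$. Then $\det M(G)\equiv0$ implies $\det M(E)\equiv0$.

\begin{assumption}\label{ass}
The matrix $\hat A$ satisfies three conditions.
\begin{enumerate}
\item[(a)] All its $m\times m$ minors are nonzero.
\item[(b)] For $|S|=s$, the Wronskian $\omega_S=\det(D^k\xi_j)_{0\le k<s,\,j\in S}$ and its derivative generate the unit ideal of $\Q[t]$.
\item[(c)] $B$ and $\Xi$ are rank-preserving.
\end{enumerate}
\end{assumption}

By (b), any $s$ columns of $B$ are independent over $K$. Condition (c) is a hitting set property of the kind introduced by Heintz and Schnorr~\cite{HS}. We verify it by the usual double sampling argument and the following bound~\cite{RBG}: a sequence of $k$ complex polynomials of degree at most $e$ in $\kappa$ variables has at most $\binom{ke+\kappa}{\kappa}\le(ke+1)^\kappa$ zero patterns.

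\begin{proposition}\label{prop:random}
In time $N^{O(1)}$ one can draw a matrix of the form \eqref{eq:hatA} that satisfies Assumption~\ref{ass} with probability at least $1-2^{-N}$.
\end{proposition}
\begin{proof}
Note that $N\ge3$. Let $\nu=20N^7$ and $H=2^{20N}$. Draw $m\times N$ matrices $E_1,\dots,E_\nu$ with independent entries, uniform in $\{1,\dots,H\}$. Hermite interpolation gives unique rational polynomials $\xi_j$ of degree less than $(s+p)\nu$, and a unique $\Xi$ of degree less than $\nu$, with
\[
\hat A(a,a)=E_a,\qquad a=1,\dots,\nu .
\]
At the end we multiply $\hat A$ by a common denominator, which does not affect (a)--(c). We use the Schwartz--Zippel bound: a nonzero polynomial of total degree $e$ in the random entries vanishes with probability at most $e/H$.

Condition (a) holds if $E_1$ has full spark. So it fails with probability at most $2^NN/H$.

For (b), regard the entries of the $E_a$ as indeterminates. The polynomial $\omega_S$ has degree at most one in each of them, so a repeated irreducible factor would lie in $\Q[t]$. There is no such factor, because specializing $(\xi_j)_{j\in S}$ to $1,t,\dots,t^{s-1}$ makes $\omega_S$ a nonzero constant. Replacing $t^{s-1}$ by $t^s$ shows that $\omega_S$ has positive degree in $t$. Hence the resultant in $t$ of $\omega_S$ and $D\omega_S$ is a nonzero polynomial, of total degree at most $2N^3\nu$. It lies in the ideal generated by $\omega_S$ and $D\omega_S$. So (b) fails with probability at most $2^{N+1}N^3\nu/H$.

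For (c), let $f_\theta(E)$ be the determinant of a matrix of order $N^2$ whose entries are affine forms in $E\in\C^{m\times N}$. Here $\theta\in\C^\kappa$ lists the coefficients, and $\kappa\le2N^6$. The total degree is at most $N^2$ in $E$ and at most $N^2$ in $\theta$. After padding with an identity block, every determinant considered in (c) has this form. So (c) holds unless some $f_\theta\not\equiv0$ vanishes at all of $E_1,\dots,E_\nu$. Let $\delta$ be the probability of that event.

Draw further independent matrices $E_{\nu+1},\dots,E_{2\nu}$. On the event above, a chosen $f_\theta$ is nonzero at all of them with probability at least $1-\nu N^2/H\ge1/2$. So, with probability at least $\delta/2$, the set $\{1,\dots,\nu\}$ is among the sets
\[
\{a\le 2\nu\mid f_\theta(E_a)=0\},\qquad\theta\in\C^\kappa .
\]
There are at most $(2\nu N^2+1)^\kappa\le2^{14N^7}$ such sets. By symmetry, each of the $\binom{2\nu}{\nu}\ge2^\nu$ sets of size $\nu$ is equally likely to be among them. Therefore $\delta\le2^{1-6N^7}$. The three failure probabilities sum to less than $2^{-N}$.
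\end{proof}

From now on $\hat A$ satisfies Assumption~\ref{ass}. The \emph{norm} of a polynomial, or of a vector of polynomials, is the sum of the absolute values of all its coefficients. Let the entries of $\hat A$ have degree at most $d_0$ and norm at most $L_0$. Set
\[
\Delta=md_0,\quad L=m!\,L_0^m,\quad \ell=m(\Delta+1)^2,\quad \tau=2(2^\ell L)^m ,
\]
and define
\begin{equation}\label{eq:A}
\ev(f)=f(\tau,\tau^{m\Delta+1}),\qquad A=\ev(\hat A).
\end{equation}
The entries of $A$ have $N^{O(1)}$ bits. Distinct monomials of degree at most $m\Delta$ evaluate to distinct powers of $\tau$. Looking at the lowest power that occurs, we get
\begin{equation}\label{eq:inj}
\ev(f)\ne0\quad\text{if } 0\ne f\in\Z[t,u]\text{ has degree}\le m\Delta\text{ and norm}<\tau .
\end{equation}
The minors of $\hat A$ have degree at most $\Delta$ and norm at most $L$. Thus $A$ has full spark.

\subsection{From real measurements to polynomial measurements}
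For $|S|\le s$, let $\mathcal C_S$ be the set of cofactor row vectors $n$ for which $nv$ runs through the minors of order $|S|+1$ of $[\hat A_S,v]$. They have degree at most $\Delta$ and norm at most $L$. Also $\|\ev(n)\|_1\le Q$, where $Q=m!\max|A_{ij}|^m$. Since $\hat A_S$ and $A_S$ have full column rank,
\begin{equation}\label{eq:cof}
\begin{aligned}
v\in\spn_K\hat A_S&\iff nv=0\ \text{ for all } n\in\mathcal C_S,\\
b\in\spn_\R A_S&\iff \ev(n)b=0\ \text{ for all } n\in\mathcal C_S.
\end{aligned}
\end{equation}

We use two results of Lenstra, Lenstra and Lov\'asz~\cite{LLL}.
\begin{itemize}
\item[(L1)] An integer lattice has a basis $n_1,n_2,\dots$, computable in polynomial time, with $\|n_i\|_2\le2^{(k-1)/2}\|n_k^*\|_2$ for $i\le k$. Here the $n_k^*$ are the Gram--Schmidt vectors.
\item[(L2)] Given $v\in\Q^m$ and a rational $\varepsilon\in(0,1)$, one can find in polynomial time $g\in\Z^m$ and an integer $1\le k\le2^{m^2}\varepsilon^{-m}$ with $\|kv-g\|_\infty\le\varepsilon$.
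\end{itemize}

\begin{proposition}\label{prop:lift}
From any $b\in\R^m$ one can compute, at cost $N^{O(1)}$, a vector $\hat b\in\Q[t,u]^m$ of degree and bit length $N^{O(1)}$ such that, for all $|S|\le s$,
\[
b\in\spn_\R A_S\iff\hat b\in\spn_K\hat A_S .
\]
Consequently, for each $z\in\Sol(b)$ there is $\hat x\in K^N$ with $\hat A\hat x=\hat b$ and $\supp\hat x=\supp z$.
\end{proposition}
\begin{proof}
We first replace $b$ by an integer vector, by the method of Frank and Tardos~\cite{FT}. Put $Q_1=2^{m^2}(4Q)^m$ and $r_1=b$. While $r_i\ne0$, approximate $r_i/\|r_i\|_\infty$ by bisection to accuracy $1/(4QQ_1)$, and apply (L2) with $\varepsilon=1/(4Q)$. This gives $1\le k_i\le Q_1$ and $g_i\in\Z^m$ with
\[
\big\|k_ir_i/\|r_i\|_\infty-g_i\big\|_\infty\le 1/(2Q).
\]
Set $\mu_i=\|r_i\|_\infty/k_i$ and $r_{i+1}=r_i-\mu_ig_i$. A coordinate in which $r_i$ is zero or of largest modulus is zero in $r_{i+1}$. So there are at most $m$ rounds, and $b=\sum_i\mu_ig_i$. Every integer row vector $n$ with $\|n\|_1\le Q$ satisfies
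\begin{equation}\label{eq:FT}
|ng_i|\le |nr_i|/\mu_i+1/2 .
\end{equation}
As $ng_i$ is an integer, induction shows that $nb=0$ if and only if all $ng_i$ vanish. Since $|ng_i|\le QQ_1$, this is equivalent to $n\tilde b=0$, where $\tilde b=\sum_i(2QQ_1)^ig_i\in\Z^m$. By \eqref{eq:cof}, $b$ and $\tilde b$ lie in the same spaces $\spn_\R A_S$.

Next consider the lattice
\[
\Lambda=\{n\in\Z[t,u]^{1\times m}\mid \deg n\le\Delta,\ \ev(n)\tilde b=0\}\subseteq\Z^\ell .
\]
Compute a basis by Hermite normal form and reduce it as in (L1). Let $P$ be the matrix whose rows are the reduced basis vectors of norm at most $2^\ell L$. Suppose $0\ne n\in\Lambda$ has norm at most $L$, and let $n_k$ be the last basis vector in its expansion. Then $\|n_k^*\|_2\le L$, so $n_1,\dots,n_k$ have norm at most $\sqrt\ell\,2^{(\ell-1)/2}L\le2^\ell L$. Hence $n$ is a combination of rows of $P$.

The minors of $P$ have degree at most $m\Delta$ and norm at most $(2^\ell L)^m<\tau$. By \eqref{eq:inj}, $P$ and $\ev(P)$ have the same rank and the same nonsingular submatrices. Cramer's rule, applied to a largest such submatrix, gives polynomial vectors in $\ker P$ whose evaluations form a basis of $\ker\ev(P)$. The latter kernel contains $\tilde b$. A rational combination of these vectors therefore satisfies
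\[
P\hat b=0,\qquad \ev(\hat b)=\tilde b .
\]
If $\tilde b\in\spn_\R A_S$, then $\mathcal C_S\subseteq\Lambda$, and so $n\hat b=0$ for all $n\in\mathcal C_S$. Conversely, $n\hat b=0$ implies $\ev(n)\tilde b=0$. By \eqref{eq:cof}, this proves the equivalence.

Finally, the support of $z\in\Sol(b)$ is a minimal set $S$ with $b\in\spn_\R A_S$. It is therefore also a minimal set with $\hat b\in\spn_K\hat A_S$.
\end{proof}

\subsection{Summary of the regimes}
For $m\ge2s$ the solution is unique, and Prony's method finds it for a suitable matrix. For $s+2\sqrt s\le m<2s$, Theorem~\ref{thm:main} finds all solutions in polynomial time, and there is just one unless $x$ lies in the set $\Phi$ of dimension at most $2s-m$. For $m\ge s+\max(2,\varepsilon\sqrt s)$ the cost is $N^{O(1+\varepsilon^{-2})}$. For $m-s=o(\sqrt s)$ our bound is not polynomial, and we do not settle that range. Note also that Theorem~\ref{thm:zhang} concerns every full spark matrix, whereas the decoder needs the matrix \eqref{eq:A}.

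\section{Lift-differentiate-split (LDS) algorithm}
By Proposition~\ref{prop:lift}, it remains to find the supports of all $s$-sparse solutions of $\hat A\hat x=\hat b$ over $K$. We first compute an affine space that contains them, and then pick them out of it. This two-stage plan comes from linear-algebraic list decoding~\cite{GW,GX}, and the use of Wronskians to control such spaces from the subspace designs of~\cite{GK}. Our second stage reads the solutions off as joint eigenvalues, as is done for polynomial systems~\cite{MS}.

\subsection{Statement of the LDS algorithm}
Differentiating $\hat x$ in $t$, or taking the coefficient of a power of $u$, does not enlarge its support. All vectors obtained in this way lie in one space of dimension at most $s$. They satisfy many linear relations, and these can be computed from $\hat b$.

Indeed, the product rule gives $(WDy)_k=D(Wy)_k-(Wy)_{k+1}$. By induction,
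\begin{equation}\label{eq:leib}
(BD^iy)_k=\sum_{a=0}^i(-1)^a\binom ia D^{i-a}(Wy)_{k+a},\qquad 0\le k\le s,\quad 0\le i<p .
\end{equation}
Let $c_i\in\Q[t,u]^{s+1}$ be the right side of \eqref{eq:leib} with $Wy$ replaced by the first $s+p$ entries of $\hat b$. Put $d=\deg\hat b+\Delta$, with $\deg 0=0$, and write $[u^l]$ for the coefficient of $u^l$. The space of relations is
\[
\mathcal R=\Big\{\lambda\in\Q(t)^{p(d+1)}\ \Big|\ \sum_{i<p,\ l\le d}\lambda_{il}\,[u^l]c_i=0\Big\}.
\]
For $Z\subseteq\{1,\dots,N\}$, let $\mathcal X^Z$ be the set of $y\in\Q[t,u]^N$ of degree at most $d$ with
\begin{equation}\label{eq:X}
\hat Ay=\hat b,\qquad y_Z=0,\qquad
\sum_{i,l}\lambda_{il}\,[u^l]D^iy=0\quad\text{for all }\lambda\in\mathcal R .
\end{equation}
It suffices to impose the last condition on a basis of $\mathcal R$. So \eqref{eq:X} is a linear system over $\Q$ in the coefficients of $y$. Let $\mathcal Y^Z$ be the solution space of the same system with $\hat Ay=0$ in place of $\hat Ay=\hat b$. The set $Z$ is a guess of some zero positions; when $\beta=0$ only $Z=\emptyset$ is used.

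Suppose $\mathcal X^Z\ne\emptyset$, and put $F=\Q(u)$. Choose $y^0\in\mathcal X^Z$. Choose an $N\times h$ matrix $Y$ whose columns lie in $\mathcal Y^Z$ and form an $F$-basis of $\spn_F\mathcal Y^Z$. Write $Y_j$ for the $j$-th row of $Y$ and $B_j$ for the $j$-th column of $B$. Expand in powers of $t$:
\[
y^0_j=\sum_{a=0}^d \alpha_{ja}t^a,\qquad Y_j=\sum_{a=0}^d v_{ja}t^a,\qquad \alpha_{ja}\in F,\quad v_{ja}\in F^{1\times h}.
\]
Consider the following linear system in $n\in K^{1\times(s+1)}$ and $\Gamma\in K^{h\times(s+1)}$:
\begin{equation}\label{eq:sys}
\alpha_{ja}\,nB_j+v_{ja}\,\Gamma B_j=0\qquad\text{for all } j,a .
\end{equation}
Call $Z$ \emph{admissible} if $\mathcal X^Z\neq\emptyset$ and $n=0$ forces $\Gamma=0$ in \eqref{eq:sys}. In that case $\Gamma$ is a linear function of $n$ on the solution space. Extend it to a linear map $\Gamma(n)$ on all of $K^{1\times(s+1)}$, and define linear operators on this space by
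\begin{equation}\label{eq:M}
M_j(n)=y^0_j\,n+Y_j\Gamma(n),\qquad j=1,\dots,N .
\end{equation}
Finally let $V_j^0=\ker M_j$ and $V_j^1=\operatorname{im}M_j^{s+1}$. For a word $\sigma\in\{0,1\}^j$ put $V_\sigma=V_1^{\sigma_1}\cap\dots\cap V_j^{\sigma_j}$.

\begin{algorithm}[ht]
\caption{LDS algorithm}\label{alg}
\KwIn{$\hat A$, $A=\ev(\hat A)$, sparsity $s$, measurements $b\in\R^m$}
\KwOut{$\Sol(b)$}
Compute $\hat b$ by Proposition~\ref{prop:lift}, and a basis of $\mathcal R$\;
\For{each $Z\subseteq\{1,\dots,N\}$ with $|Z|\le\beta$}{
  Solve \eqref{eq:X} and \eqref{eq:sys}; skip $Z$ if it is not admissible\;
  Form the operators \eqref{eq:M}\;
  For $j=1,\dots,N$, find all $\sigma\in\{0,1\}^j$ with $V_\sigma\ne0$ by extending the words found for $j-1$\;
  \For{each such word of length $N$ with $S=\{j\mid\sigma_j=1\}$ of size at most $s$}{
    If $Az=b$ has a solution supported in $S$, add it to the output set\;
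  }
}
\end{algorithm}

\subsection{Justification of the LDS algorithm}
The following consequence of Assumption~\ref{ass}(c) is used twice, once for each block of $\hat A$. Its proof is the classical perturbation argument at a matrix of maximal rank in a linear space~\cite{Fla}.

\begin{proposition}\label{prop:key}
Let $(G,F_0)$ be $(\Xi,\Q(t))$ or $(B,\Q(u))$, and let $k$ be the number of rows of $G$. Let $\mathcal T\subseteq F_0^{N\times h}$ be an $F_0$-subspace of dimension at most $N^2$, and let $\mathcal T_K$ be its $K$-span. Suppose that $T_0,\dots,T_{p-1}\in\mathcal T_K$ satisfy $GT_i=0$, and that their rows span a nonzero space $R\subseteq K^{1\times h}$. Then every $k\times h$ matrix with rows in $R$ belongs to $G\mathcal T_K$. In particular,
\[
k\dim_K R\le\dim_{F_0}\mathcal T-1 .
\]
\end{proposition}
\begin{proof}
In a basis of $\mathcal T$, the map $T\mapsto ET$ has a matrix $M(E)$ whose entries are linear forms in $E$ over $F_0$. Let $r$ be the rank of $M(G)$ over $K$. Some $T_i$ is nonzero, so $r+1\le\dim\mathcal T\le N^2$. The field $F_0$ embeds in $\C$ and does not involve the variable of $G$. Since $G$ is rank-preserving, all minors of order $r+1$ of $M(E)$ vanish identically.

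Choose $X_1,\dots,X_r\in\mathcal T_K$ such that the $GX_a$ form a basis of $G\mathcal T_K$. Let $E\in K^{k\times N}$, and let $\epsilon$ be a new indeterminate. The $r+1$ matrices
\[
(G+\epsilon E)X_1,\ \dots,\ (G+\epsilon E)X_r,\qquad \epsilon^{-1}(G+\epsilon E)T_i=ET_i
\]
lie in the image of $M(G+\epsilon E)$, so they are dependent over $K(\epsilon)$. Dependence is the vanishing of minors that are polynomials in $\epsilon$, so it persists at $\epsilon=0$. Hence $ET_i\in G\mathcal T_K$. The sums $\sum_iE_iT_i$ are exactly the matrices with rows in $R$. They form a space of dimension $k\dim R$, which is therefore at most $r$.
\end{proof}

In the next four propositions, $\hat x\in K^N$ is a fixed solution of $\hat A\hat x=\hat b$ whose support $S$ has size at most $s$.

\begin{proposition}\label{prop:in}
If $Z\cap S=\emptyset$, then $\hat x\in\mathcal X^Z$. Moreover, $\mathcal R$ has codimension at most $s$.
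\end{proposition}
\begin{proof}
Choose $S'\supseteq S$ of size $s$ and put $\omega=\omega_{S'}$. Then $\omega$ is the minor of $B_{S'}$ that omits row $s$, and $D\omega$ is the minor that omits row $s-1$. By Cramer's rule, $\omega\hat x$ and $(D\omega)\hat x$ are polynomial vectors of degree at most $d$. By Assumption~\ref{ass}(b), $\hat x$ is polynomial. As $\omega\ne0$, its degree is at most $d$.

The matrix $B$ does not involve $u$, so \eqref{eq:leib} gives $[u^l]c_i=B\,[u^l]D^i\hat x$. These vectors lie in the $\Q(t)$-span of $B_S$, which bounds the codimension of $\mathcal R$. If $\lambda\in\mathcal R$, then $\sum\lambda_{il}[u^l]D^i\hat x$ is supported in $S$ and annihilated by $B$. It is therefore zero, and \eqref{eq:X} holds.
\end{proof}

Define the space of jets
\[
\mathcal J^Z=\spn_K\{(y,Dy,\dots,D^{p-1}y)\mid y\in\mathcal Y^Z\}\subseteq K^{pN}.
\]
The $q$ rows of $\Xi$ make it small.

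\begin{proposition}\label{prop:small}
$\dim_K\mathcal J^\emptyset\le(s-1)/q$.
\end{proposition}
\begin{proof}
We may assume $\mathcal Y^\emptyset\ne0$. Let the columns of $X$ form a $\Q$-basis of $\mathcal Y^\emptyset$. Let $\mathcal T$ be the $\Q(t)$-span of the matrices $[u^l]D^iX$ for $i<p$ and $l\le d$. By \eqref{eq:X}, the map $\lambda\mapsto\sum\lambda_{il}[u^l]D^iX$ vanishes on $\mathcal R$. So $\dim\mathcal T\le s$.

The matrices $T_i=D^iX$ lie in $\mathcal T_K$. Since $\Xi$ does not involve $t$, we have $\Xi T_i=D^i(\Xi X)=0$. The matrix obtained by stacking the $T_i$ has column space $\mathcal J^\emptyset$, so its row space has the same dimension. Proposition~\ref{prop:key} with $G=\Xi$ gives $q\dim\mathcal J^\emptyset\le s-1$.
\end{proof}

When $pq\ge s$ this dimension is less than $p$, the length of the jets. This is the origin of the threshold $m-s=p+q\ge2\sqrt s$.

\begin{proposition}\label{prop:adm}
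There is an admissible set $Z$ with $Z\cap S=\emptyset$ and $|Z|\le\beta$.
\end{proposition}
\begin{proof}
Let $\pi_j:K^{pN}\to K^p$ keep the $p$ coordinates that belong to position $j$. Start with $Z=\emptyset$. As long as $\pi_j(\mathcal J^Z)=K^p$ for some $j\notin S$, add such a $j$ to $Z$. Since $\mathcal J^{Z\cup\{j\}}\subseteq\mathcal J^Z\cap\ker\pi_j$, each step lowers the dimension by at least $p$. By Proposition~\ref{prop:small}, the process stops with $|Z|\le\beta$ and
\begin{equation}\label{eq:stop}
\dim_K\pi_j(\mathcal J^Z)<p\qquad\text{for all } j\notin S .
\end{equation}
The set $\mathcal X^Z$ contains $\hat x$. Take any $y^0$ and $Y$ as in Section 3.1. If $h=0$ there is nothing more to prove, so let $h\ge1$. Since $D$ is $F$-linear, $\mathcal J^Z$ is the column space of the matrix obtained by stacking $Y,DY,\dots,D^{p-1}Y$. Let $R\subseteq K^{1\times h}$ be its row space. We claim that $R=K^{1\times h}$.

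Put $U_j=\spn_F\{v_{ja}\mid 0\le a\le d\}$, and choose a basis $w_1,\dots,w_r$ of $U_j$. Then $Y_j=\sum_k f_kw_k$ with $f_k\in F[t]$. The $f_k$ are independent over $F$, since otherwise all $v_{ja}$ would lie in a proper subspace of $U_j$. In characteristic zero, independent polynomials have a nonzero Wronskian. So the $p\times r$ matrix $(D^if_k)$ has rank $\min(p,r)$. It follows that the rows $D^iY_j$, $i<p$, span a subspace of $\spn_KU_j$ of dimension $\min(p,r)$. This dimension equals $\dim\pi_j(\mathcal J^Z)$. For $j\notin S$, \eqref{eq:stop} forces $r<p$, and hence $U_j\subseteq R$.

Suppose $\gamma\in F^h$ is annihilated by $U_j$ for all $j\notin S$. Then $Y\gamma$ is supported in $S$ and $BY\gamma=0$. So $Y\gamma=0$, and $\gamma=0$ by the choice of $Y$. Thus these $U_j$ span $F^{1\times h}$, which proves the claim. In particular $h=\dim\mathcal J^Z<N$.

Now let $\mathcal T$ be the space of matrices in $F^{N\times h}$ whose $j$-th row lies in $U_j$ for every $j$. Its dimension is at most $Nh\le N^2$. For $i<p$ the matrix $D^iY$ lies in $\mathcal T_K$, and $BD^iY=0$ by \eqref{eq:leib} and $WY=0$. Proposition~\ref{prop:key} with $G=B$ gives $B\mathcal T_K=K^{(s+1)\times h}$. In other words, the matrices $B_jv_{ja}$ span $K^{(s+1)\times h}$. For $n=0$, system \eqref{eq:sys} says that $\operatorname{tr}(\Gamma B_jv_{ja})=0$ for all $j,a$. Hence $\Gamma=0$.
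\end{proof}

\begin{proposition}\label{prop:eig}
Let $Z$ be admissible. For each $j$, at most $s+1$ words $\sigma\in\{0,1\}^j$ have $V_\sigma\ne0$. If $Z\cap S=\emptyset$, the indicator word of $S$ is one of them for $j=N$.
\end{proposition}
\begin{proof}
The operator $M_j$ acts on a space of dimension $s+1$, so it is invertible on $\operatorname{im}M_j^{s+1}$. Thus $V_j^0\cap V_j^1=0$. By induction on $j$, the sum of the spaces $V_\sigma$ with $\sigma\in\{0,1\}^j$ is direct. This gives the first assertion.

Let $Z\cap S=\emptyset$. By Proposition~\ref{prop:in}, $\hat x=y^0+Y\gamma$ with $\gamma\in F^h$. As $B$ has $s+1$ rows, there is a row vector $n\ne0$ with $nB_j=0$ for all $j\in S$. For $j\notin S$, comparing powers of $t$ in $\hat x_j=0$ gives $\alpha_{ja}+v_{ja}\gamma=0$. Therefore
\[
(\alpha_{ja}+v_{ja}\gamma)\,nB_j=0\qquad\text{for all } j,a .
\]
So $(n,\gamma n)$ solves \eqref{eq:sys}, and $\Gamma(n)=\gamma n$. By \eqref{eq:M},
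\[
M_j(n)=\hat x_j\,n,\qquad j=1,\dots,N .
\]
Hence $n\in V_j^0$ for $j\notin S$, and $n\in V_j^1$ for $j\in S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw $\hat A$ by Proposition~\ref{prop:random} and suppose that Assumption~\ref{ass} holds. Part (i) was shown after \eqref{eq:inj}.

Every output of the algorithm lies in $\Sol(b)$. Conversely, let $z\in\Sol(b)$ have support $S$. Proposition~\ref{prop:lift} gives a solution $\hat x$ with the same support. By Propositions~\ref{prop:adm} and~\ref{prop:eig}, the algorithm reaches $S$. It then outputs $z$, because $A_S$ is injective.

There are at most $(N+1)^\beta=O(N^\beta)$ sets $Z$. For each of them, the spaces $V_j^0,V_j^1$ come from $\hat A$ and $\hat b$ through a bounded number of successive stages. Each stage solves linear systems, selects bases or forms matrix powers over $\Q$, $\Q(t)$, $\Q(u)$ or $K$. Its results are expressed by minors and products of polynomial matrices in at most two variables. These have polynomial degree and bit length, and are computed in polynomial time by evaluation and interpolation. By Proposition~\ref{prop:eig}, at most $2N(s+1)$ words are then tested. Each test is one rank computation, made directly from the spaces $V_j^0,V_j^1$. The final systems are solved by applying a rational left inverse of $A_S$ to $b$ and checking the result. This proves (ii).

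If $m\ge s+2\sqrt s$, then $\beta=0$ and only $Z=\emptyset$ occurs. It yields at most $s+1$ supports, each with at most one solution. This proves (iii).
\end{proof}

The method also works with measurements of finite precision, at a loss of polynomially many bits.

\begin{corollary}
Let $\|x\|_0\le s$ and $\|b-Ax\|_\infty\le\eta$. Without knowing $\eta$, one can compute from $b$, by at most $m+1$ runs of Algorithm~\ref{alg}, a list that contains some $z$ with $\|z-x\|_\infty\le2^{N^{O(1)}}\eta$.
\end{corollary}
\begin{proof}
Run the algorithm on each vector $b-r_i$ from the proof of Proposition~\ref{prop:lift}. Let $i$ be the first index with $r_i=0$ or $\mu_i\le2Q\eta$, so that $\|r_i\|_\infty\le2QQ_1\eta$. Put $S=\supp x$. Each $n\in\ev(\mathcal C_S)$ has $|nb|\le Q\eta$. By \eqref{eq:FT} and induction, $ng_a=0$ for all $a<i$. So $b-r_i=\sum_{a<i}\mu_ag_a$ equals $Az$ for some $z$ supported in $S$, and this $z$ is listed. Cramer's rule for a nonsingular integer submatrix of $A_S$ gives $\|z-x\|_\infty\le Q(1+2QQ_1)\eta$.
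\end{proof}

\begin{remark}
The exponents hidden in $N^{O(1)}$ are large, and the bound on noise amplification is exponential. The results concern computational complexity; we report no numerical experiments and make no claim of practical speed or stability.
\end{remark}

\end{document}
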